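# Meta-Events That Survive Every Repair: Complexity and Tractable Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the event detection framework of Awuklu et al., evidence at several confidence levels yields competing intervals for the same event, and each way of resolving the competition gives a consistent timeline. We ask which temporal conditions a rule may use if we want to decide efficiently whether a meta-event occurs in *all* of these timelines. We consider specifications without domain constraints whose meta-event rules join unnegated simple events of positive duration through *templates*, that is, conjunctions of $<$ and $\le$ comparisons between endpoints. We classify every finite set of templates, of any arity, by the worst-case data complexity of the specifications that use it. If all termination rules have confidence 1, the problem is in $\mathsf{AC}^0$, NL-complete, PTime-complete or coNP-complete, and two numbers per template decide which. With arbitrary termination rules, it is in PTime for an explicit class of star-shaped sets and coNP-complete for all others. In particular, the condition that two events intersect moves from $\mathsf{AC}^0$ to coNP-complete.

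## 1 Introduction

Patient records seldom determine exactly when a therapy or a disease episode took place. Awuklu et al. (2026) address this by inferring event intervals from existence and termination rules of different confidence. Conflicting intervals are then repaired, and meta-events are derived from what remains. Conflicts are common: they arose for 295 of the 322 patients in their lung cancer study.

A clinician may want to know whether two interacting therapies coincided, *however* the conflicts are resolved. The preferred timeline reflects only one resolution. The cautious timeline discards every disputed interval before deriving meta-events, so it can miss a meta-event on whose occurrence all consistent timelines agree. Enumerating those timelines may take exponential time.

Awuklu et al. leave query answering to future work, and they separately propose offering rule templates to practitioners. This suggests a design question: *which templates allow us to decide efficiently that a meta-event survives every repair?*

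**Overview of the Approach** When all termination rules have confidence 1, competing intervals are nested, so passing from one repair to another makes events grow or shrink. We count how many events in a template can falsify it by growing, and how many by shrinking. These two numbers behave like the numbers of positive and negative literals in a clause. Less confident termination rules also let events shift and split, which leaves far fewer tractable templates.

**Contributions** We study specifications without domain constraints in which meta-event rules compare the endpoints of unnegated simple events using $<$ and $\le$. Events are assumed to have positive duration; Proposition 2 removes this assumption for a broad class of templates.

Our first contribution is a four-way classification of all finite sets of templates when termination rules have confidence 1 (Theorem 1). It also identifies the templates for which inspecting the preferred timeline is always enough.

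Our second contribution is a PTime/coNP-complete dichotomy for arbitrary termination rules (Theorem 2). Awuklu et al. assumed termination rules of confidence 1 in order to obtain a unique preferred timeline. We observe that uniqueness does not need this assumption, whereas tractable querying often does.

**Paper Organization** Section 2 defines the problem and Section 3 presents the results. Sections 4 and 5 discuss related work and open questions. Complete proofs are in the appendix.

## 2 A Framework for Certain Meta-Events

### 2.1 Events and Timelines

We recall what we need from Awuklu et al. (2026). Throughout, a temporal event specification (TES) has no domain constraints, and it uses function symbols only to compute the interval and confidence of a meta-event.

A *key* is a simple event predicate with its data arguments, such as $\mathsf{Th}(p,d)$. First-order rules assign *existence points* and *termination points* to each key. Each point has a confidence level, with 1 the best. Let $E^\ell$ and $X^\ell$ be the sets of existence and termination points of level at most $\ell$. A non-persistent key also has a window $w$. For a persistent key, we put $w=\infty$ and add to every $X^\ell$ the symbol $\ast$ ("ongoing"), read as an integer above all timepoints.

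An interval $[s,e]$ with $s<e$ is *inferred* at the least level $\ell$, if any, at which the following hold:

- **(S1)** $s\in E^\ell$, $e\in E^\ell\cup X^\ell$, and consecutive points of $(E^\ell\cap[s,e])\cup\{e\}$ are at most $w$ apart.
- **(S2)** $X^\ell\cap[s,e)=\emptyset$.
- **(S3)** $X^\ell\cap[t,s)\neq\emptyset$ for every $t\in E^\ell\cap[s-w,s)$.
- **(S4)** If $e\notin X^\ell$, then $E^\ell\cup X^\ell$ has no point in $(e,e+w]$.

Inferred intervals with $s=e$ also satisfy these conditions. Except in Propositions 1 and 2, we consider only *proper* datasets, in which every inferred interval has $s<e$, as in Allen's (1983) algebra. A *fact* is a key together with one of its inferred intervals.

Two distinct intervals of one key *conflict* if they share their start, share their end, or one starts strictly inside the other. A *repair* is a maximal conflict-free set of facts. Adding the meta-events derived from a repair gives a *consistent timeline*. A repair is *preferred* if no conflict-free set agrees with it on the levels below some $\ell$ and strictly extends it on level $\ell$. The *cautious timeline* is derived from the intersection of all repairs.

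We call a TES *firm* if all its termination rules have confidence 1.

### 2.2 Templates and Certain Occurrence

**Definition 1.** A *template* $\varphi$ with *positions* $1,\dots,k$ is a conjunction of *comparisons* $u\lhd v$, where $\lhd\in\{<,\le\}$ and $u,v\in\{s_1,e_1,\dots,s_k,e_k\}$. A *model* of $\varphi$ is a tuple $c$ of rational intervals $c_i=[s_i,e_i]$, with $s_i<e_i$, that satisfies $\varphi$.

Equality is expressed by two comparisons. Without loss of generality, templates are satisfiable and *reduced*: deleting any comparison changes the set of models. Each comparison then relates two different positions.

An endpoint has *kind* $\mathsf s$ or $\mathsf e$. The *type* of a comparison, one of $\mathsf{ss},\mathsf{se},\mathsf{es},\mathsf{ee}$, gives the kinds of its left and right sides.

**Definition 2.** Let $\Phi$ be a finite set of templates. A *$\Phi$-specification* is a TES whose meta-event rules have the form
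$$M(\mathbf u,\iota,\ell)\leftarrow\beta\wedge\bigwedge_{i=1}^kR_i(\mathbf u_i,[s_i,e_i],\ell_i)\wedge\varphi ,$$
where $\varphi\in\Phi$ and the $R_i$ are simple event predicates, possibly repeated. Here $\beta$ is a conjunction of data literals and comparisons. The variables $s_i,e_i,\ell_i$ are distinct and do not occur in $\beta,\mathbf u,\mathbf u_1,\dots,\mathbf u_k$. The head must be defined whenever the body holds.

**Definition 3.** $M(\mathbf d)$ is *certain* if every consistent timeline contains some $M(\mathbf d,\iota,\ell)$. The interval and the level may depend on the timeline.

**Example 1.** Consider the rule
$$\begin{aligned}\mathsf{Risk}(p,\mathsf{inter}([s_1,e_1],[s_2,e_2]),1)\leftarrow{}&\mathsf{Interacts}(d,d')\wedge\mathsf{Th}(p,d,[s_1,e_1],\ell_1)\\&\wedge\mathsf{Th}(p,d',[s_2,e_2],\ell_2)\wedge s_1\le e_2\wedge s_2\le e_1.\end{aligned}$$
Suppose one therapy has the interval $[2,4]$ at level 1 and $[1,7]$ at level 2, while an interacting therapy has only $[3,5]$. Then $\mathsf{Risk}(p)$ is certain, although it does not occur in the cautious timeline.

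We write $\mathrm{Cert}(\Phi)$ for the problem of deciding certainty, and $\mathrm{FirmCert}(\Phi)$ for its restriction to firm specifications. Such a problem is *in* a class if its data complexity is in that class for every admitted $\Phi$-specification. It is *hard* for the class if it is hard, under logspace reductions, for at least one.

## 3 Complexity & Algorithms

We begin with the structure of the inferred intervals. The following proposition sharpens Lemma 1 and the uniqueness part of Theorem 5 of Awuklu et al. (2026).

**Proposition 1.** *For every TES without domain constraints and every dataset, there is a unique preferred repair. If the TES is firm, then intersecting intervals of one key are nested, and the preferred repair consists of the inclusion-minimal intervals of each key.*

For firm specifications, we therefore need to know how a template reacts to growing and shrinking.

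**Definition 4.** For a template $\varphi$ and a model $c$:

- $G(\varphi)$ is the set of positions $i$ such that $e_i$ is the left side, or $s_i$ is the right side, of some comparison.
- $H(c)$ is the set of positions $i$ for which $\varphi$ has a comparison $s_i\lhd v$ with $v<e_i$ in $c$, or a comparison $u\lhd e_i$ with $s_i<u$ in $c$.

Let $g(\varphi)=|G(\varphi)|$ and $h(\varphi)=\max_c|H(c)|$. We say that $\Phi$ *reaches* $(m,n)$ if some $\varphi\in\Phi$ has $g(\varphi)\ge m$ and $h(\varphi)\ge n$.

Thus $i\in G(\varphi)$ iff enlarging $c_i$ alone can falsify $\varphi$, and $i\in H(c)$ iff shrinking $c_i$ alone can do so.

**Theorem 1.** *For every finite set $\Phi$ of templates, the first applicable case gives the complexity of $\mathrm{FirmCert}(\Phi)$ over proper datasets.*

1. *If $g$ is zero throughout $\Phi$, or $h$ is zero throughout $\Phi$, it is in $\mathsf{AC}^0$.*
2. *If $\Phi$ reaches $(2,0)$, $(0,2)$ and some $(m,n)$ with $m+n=3$, it is coNP-complete.*
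3. *If $\Phi$ reaches $(2,1)$ or $(1,2)$, it is PTime-complete.*
4. *Otherwise it is NL-complete.*

*The lower bounds hold with one non-persistent simple event predicate, three confidence levels and no termination rules.*

*Proof idea.* A repair is a cut through a forest of intervals. Avoiding a match of $\varphi$ can be expressed by a clause, in which growing gives positive literals and shrinking gives negative ones. For the lower bounds, we simulate such clauses by events. The main difficulty is to connect clauses located at different times using only the templates in $\Phi$. ∎

The applicable case can be found in polynomial time. To test $h(\varphi)\ge n$ for $n\le3$, try all choices of $n$ positions and witnessing comparisons, add the inequalities from Definition 4, and check satisfiability.

**Corollary 1.** *Certainty coincides with occurrence in the preferred timeline, for all firm $\Phi$-specifications and all proper datasets, iff every comparison in $\Phi$ has type $\mathsf{se}$.*

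We now allow termination rules of any confidence.

**Definition 5.** $\Phi$ is an *in-star set* if the left sides of all its comparisons have the same kind and, within each template, all right sides belong to one position. *Out-star sets* are defined by exchanging left and right. $\Phi$ is *star-shaped* if it is an in-star or an out-star set.

For example, "both therapies end before the relapse starts", $e_1<s_3\wedge e_2<s_3$, forms an in-star set.

**Theorem 2.** *For every finite set $\Phi$ of templates, $\mathrm{Cert}(\Phi)$ over proper datasets is in PTime if $\Phi$ is star-shaped, and coNP-complete otherwise. The lower bound holds with one non-persistent simple event predicate and four confidence levels.*

*Proof idea.* For an in-star set, each key should make its first interval as late as possible, which leads to a monotone propagation algorithm. Every other set can simulate enough clauses to encode 3SAT. The intersection template needs a separate construction that exploits the maximality of repairs. ∎

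**Example 2.** Table 1 applies both theorems to single templates. Up to converse, it covers all basic Allen relations. It also covers three conditions from the examples of Awuklu et al.: intersection, onset during another event, and overlap.

| Template | $(g,h)$ | Firm | Arbitrary terminations |
|---|---|---|---|
| before: $e_1<s_2$ | $(2,0)$ | in $\mathsf{AC}^0$ | in PTime |
| intersects: $s_1\le e_2\wedge s_2\le e_1$ | $(0,2)$ | in $\mathsf{AC}^0$ | coNP-complete |
| during: $s_2<s_1\wedge e_1<e_2$ | $(1,1)$ | NL-complete | coNP-complete |
| onset during: $s_2\le s_1\le e_2$ | $(1,2)$ | PTime-complete | coNP-complete |
| each of overlaps, meets, starts, finishes, equals | $(2,2)$ | coNP-complete | coNP-complete |

*Table 1: Data complexity of certainty over proper datasets.*

Finally, instantaneous events are harmless for many templates, including the first four rows of the table.

**Proposition 2.** *Suppose every $\mathsf{se}$ comparison in $\Phi$ uses $\le$ and every $\mathsf{es}$ comparison uses $<$. Then Theorems 1 and 2 hold without the restriction to proper datasets.*

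## 4 Related Work

Certainty is an instance of consistent query answering (Arenas, Bertossi, and Chomicki 1999), which can be coNP-complete under denial constraints (Chomicki and Marcinkowski 2005). Koutris and Wijsen (2017) classify self-join-free conjunctive queries under primary keys by their join structure. We leave the joins on data arguments unrestricted and classify the order comparisons. Bienvenu, Bourgaux, and Khodadaditaghanaki (2025) study repairs of interval facts in DatalogMTL and give bounds for fragments of that language. In our setting the conflicting intervals are themselves inferred, and Theorem 1 depends on the structure that the inference imposes.

Satisfiability has been classified for all fragments of Allen's algebra (Krokhin, Jeavons, and Jonsson 2003) and for all temporal constraint languages (Bodirsky and Kára 2010). There, variables range freely over time. Closer to our problem are point networks with finite domains (Meiri 1996), max-closed constraints (Jeavons and Cooper 1995), and especially the dichotomy for clausal constraints over finite chains of Creignou et al. (2008). Our threshold encoding and our propagation algorithm adapt ideas from this line of work. Here, however, a key selects a whole set of intervals, and the constraints available between two keys depend on their location in time. The propositional classes we reduce to are those of Schaefer (1978), as refined by Allender et al. (2009).

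Selecting disjoint intervals from arbitrary candidate sets is the NP-hard job interval selection problem (see van Bevern et al. 2015). This does not directly give our lower bound for intersection. A repair cannot freely choose between disjoint candidates, and the candidates must be generated by (S1)–(S4).

## 5 Conclusion and Future Work

For the rules of Definition 2, we have determined which templates make certain occurrence tractable. With firm terminations, a finding based on intersection holds in every consistent timeline as soon as it holds in the preferred one. With uncertain terminations, deciding whether it always holds can be coNP-complete.

The classification concerns the hardest rules built from given templates. Its lower bounds use unboundedly many keys, so an individual rule may be easier. A classification that also accounts for joins remains open. So do extensions to $\neq$ between endpoints, comparisons with data timestamps, negated events, nested meta-events and domain constraints.

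## A Proofs for Section 3

### A.1 Inferred Intervals and Templates

**Lemma 1.** *Let $I=[s,e]$ and $I'=[s',e']$ be intersecting intervals of one key, inferred at levels $\ell\le\ell'$. If $X^\ell=X^{\ell'}$, then $I\subseteq I'$.*

*Proof.* Suppose $s<s'$, so that $s<s'\le e$. Let $t$ be the last point of $E^\ell$ in $[s,s')$. By (S1) and (S2) for $I$, we have $s'-t\le w$ and $X^\ell\cap[t,s')=\emptyset$. Since $E^\ell\subseteq E^{\ell'}$, this contradicts (S3) for $I'$.

Suppose $e'<e$, so that $s\le e'<e$. Then $e'\notin X^\ell$ by (S2), and (S1) gives a point of $E^\ell\cup X^\ell$ in $(e',e'+w]$. This contradicts (S4) for $I'$. ∎

*Proof of Proposition 1.* By Lemma 1, facts of the same level never conflict. A preferred repair therefore contains exactly those facts of level $\ell$ that conflict with none of its facts of better level. This determines it by induction on $\ell$.

In a firm TES, Lemma 1 applies to all pairs of levels. Two intervals of a key then conflict iff one strictly contains the other, and the smaller has the better level. So the induction keeps exactly the minimal intervals. ∎

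Let $\Gamma_\varphi$ be the digraph on endpoints with an arc $u\to v$ for each comparison $u\lhd v$ and a strict *duration arc* $s_i\to e_i$ for each position. We use the standard fact that such a system is satisfiable iff no cycle contains a strict arc.

A comparison goes *from* the position of its left side *to* the position of its right side. These pairs of positions are the arcs of the *position graph* $P_\varphi$. A start is *free* if it is not the right side of any comparison. An end is *free* if it is not the left side of any comparison.

**Lemma 2.** *Let $\varphi$ be a template.*

1. *If $\varphi$ contains $e_i\lhd e_j$, some model has $s_j<e_i$.*
2. *If $\varphi$ contains $s_i\lhd e_j$, some model has $s_j<s_i\le e_j<e_i$.*
3. *Suppose $\Gamma_\varphi$ is acyclic, and take two arcs of $P_\varphi$ that do not form a 2-cycle. Order the positions so that the head of each of these arcs precedes its tail. Then some model has distinct endpoints, with the free starts first and the free ends last, both groups following this order.*

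*Proof.* We claim that for a comparison $u\lhd v$, no walk from $u$ to $v$ uses a duration arc. If such a walk avoided the comparison itself, the comparison would be redundant. If it used the comparison, the duration arc would lie on a cycle.

For (1), add a strict arc $s_j\to e_i$. A cycle through it would give a walk $e_i\leadsto s_j\to e_j$, contrary to the claim.

For (2), add strict arcs $s_j\to s_i$ and $e_j\to e_i$. A cycle through one or both would give a path $s_i\leadsto s_j$, $e_i\leadsto e_j$ or $e_i\leadsto s_j$ in $\Gamma_\varphi$. Each extends to a walk from $s_i$ to $e_j$ that uses a duration arc.

For (3), free starts have no incoming arcs and free ends have no outgoing arcs, so a suitable topological order exists. ∎

### A.2 Upper Bounds in Theorem 1

Two events may falsify a template by shrinking together when neither can do so alone. To account for this, call $s_i\lhd e_j$ *loose* in a model $c$ if $i,j\notin H(c)$ and $s_j<e_i$. Let $H^*(c)$ consist of $H(c)$ and both positions of every loose comparison.

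**Lemma 3.** *Let $c$ be a model of $\varphi$.*

1. *Let $c'$ be a tuple of intervals of positive length such that each $c_i'$ contains or is contained in $c_i$. If $c_i'\subseteq c_i$ for all $i\in G(\varphi)$ and $c_i'\supseteq c_i$ for all $i\in H^*(c)$, then $c'$ is a model.*
2. *If $h(\varphi)\le1$, then $H^*(c)=H(c)$.*
3. *If $g(\varphi)+h(\varphi)\le2$, then $g(\varphi)+|H^*(c)|\le2$.*

*Proof.* (1) Nesting gives $s_i'<e_i$ and $s_i<e_i'$ for all $i$. Consider a comparison $u\lhd v$ from $i$ to $j$. Call $u$ *safe* if $u=e_i$ or $i\in H^*(c)$; in that case $u'\le u$. Call $v$ *safe* if $v=s_j$ or $j\in H^*(c)$; in that case $v\le v'$.

- If both are safe, the comparison is preserved.
- If only $v$ is safe, then $u=s_i$ and $i\notin H(c)$. Hence $u'<e_i\le v\le v'$. The case where only $u$ is safe is symmetric.
- If neither is safe, the comparison is $s_i\lhd e_j$ with $i,j\notin H(c)$, and it is not loose. Hence $u'<e_i\le s_j<v'$.

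(2) We show that a loose comparison $s_i\lhd e_j$ implies $h(\varphi)\ge2$. Since $i,j\notin H(c)$, we have $s_i\le s_j<e_i\le e_j$. Choose $s_j<a<b<e_i$, and move $s_i$ to $a$ and $e_j$ to $b$.

Only comparisons of the forms $s_i\lhd v$ and $u\lhd e_j$ could become false. In $c$, these have $v\ge e_i>a$ and $u\le s_j<b$ respectively. Their other side does not move, except in $s_i\lhd e_j$ itself, which holds because $a<b$. We obtain a model with $s_j<s_i<e_j<e_i$, and its set $H$ contains $i$ and $j$.

(3) We may assume that some comparison is loose. Then $h(\varphi)=2$ and $g(\varphi)=0$, so all comparisons have type $\mathsf{se}$ and all endpoints are free. If the comparisons involved three or more positions, some two arcs of $P_\varphi$ would cover at least three. Lemma 2(3) would then give a model with $s_j<s_i<e_j<e_i$ for both of these arcs $i\to j$, whence $h(\varphi)\ge3$. So $|H^*(c)|\le2$. ∎

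Fix a firm $\Phi$-specification, a dataset and $M(\mathbf d)$. By Proposition 1, the facts of each key form a forest under inclusion, with the minimal intervals as leaves. The repairs are the antichains that contain an ancestor of every leaf, where a fact counts as its own ancestor.

For each fact $f$, introduce a variable $Y_f$ meaning that the repair contains an ancestor of $f$. Repairs correspond bijectively to the assignments that satisfy the *structural clauses*
$$Y_f\quad(f\text{ a leaf}),\qquad\quad \neg Y_{\mathrm{parent}(f)}\vee Y_f\quad(f\text{ not a root}).$$
The repair consists of the maximal facts whose variable is true.

A *match* is a tuple $(f_1,\dots,f_k)$ of facts from which some rule derives an occurrence of $M(\mathbf d)$. For each match, with template $\varphi$ and intervals $c$, add the *match clause*
$$\bigvee_{i\in G(\varphi),\ f_i\text{ not a root}}Y_{\mathrm{parent}(f_i)}\ \ \vee\bigvee_{i\in H^*(c)}\neg Y_{f_i}.$$

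**Claim.** *A repair contains a match iff it falsifies a match clause.*

A repair that contains a match falsifies the clause of that match. Conversely, suppose the clause of $(f_1,\dots,f_k)$ is false. By maximality, the repair contains for each $i$ an ancestor or descendant $f_i'$ of $f_i$. Falsity of the clause gives $f_i'\subseteq f_i$ for $i\in G(\varphi)$ and $f_i'\supseteq f_i$ for $i\in H^*(c)$. By Lemma 3(1), the new intervals satisfy $\varphi$. The keys are unchanged, so $(f_1',\dots,f_k')$ is a match. This proves the claim.

Hence $M(\mathbf d)$ is certain iff the formula is unsatisfiable. Conditions (S1)–(S4) are first-order with order and addition, so the formula is computable in logarithmic space. This gives membership in coNP. We now treat the other cases.

*Case 1.* If $g$ is always zero, all match clauses are negative, so it suffices to test the repair formed by the leaves. If $h$ is always zero, they are positive by Lemma 3(2), so it suffices to test the roots. Both tests are in $\mathsf{AC}^0$.

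*Case 3.* Since Case 2 fails, either $g\le1$ throughout $\Phi$ or $h\le1$ throughout $\Phi$. The formula is then Horn or, by Lemma 3(2), dual Horn. Its satisfiability is decidable in PTime.

*Case 4.* If $g+h\le2$ throughout $\Phi$, the formula is a 2CNF by Lemma 3(3), which gives membership in NL. Otherwise $g\le1$ throughout or $h\le1$ throughout, because Case 2 fails.

Suppose $g\le1$ throughout. As Case 3 fails, every template with $g=1$ has $h\le1$. By Lemma 3(2), every clause is then negative, a positive unit, or an implication between two variables. Such a formula is unsatisfiable iff all variables of some negative clause are reachable from positive units along implications. This is decidable in NL. The case $h\le1$ is dual. ∎

### A.3 Networks, Wires and Gates

Both lower bounds use the following intermediate problem. A *network* has variables, each with a finite *family* of rational intervals. A *value* of a variable is a maximal conflict-free subset of its family. A *constraint* $\varphi(x_1,\dots,x_k)$, with $\varphi\in\Phi$, is violated if some choice of one interval from each of the $k$ values satisfies $\varphi$. A *solution* assigns values to the variables without violating any constraint.

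A family whose members pairwise conflict is a *list*, and its values are single intervals.

**Realizing networks.** We use only the following families and their translates. Assume that all endpoints lie on the grid $\frac1N\mathbb Z$. With window 1, conditions (S1)–(S4) yield exactly the stated family from the stated points.

- A *chain* $I_1\subset\dots\subset I_m$ with $m\le3$. The existence points of level $\ell$ are the grid points of $I_\ell$. There are no termination points.
- A *shifted pair*, with *early* member $[a,b]$ and *late* member $[a',b']$, where $a<a'<b<b'\le b+1$. Level 1 has the grid points of $[a',b]$ as existence points and $b'$ as a termination point. Level 2 adds the grid points of $[a,b]$ and the termination point $b$.
- The *triple* $\{[2,3],[1,5],[0,4]\}$. Level 1 has existence points 2 and 3. Level 2 adds existence points 1 and 4 and termination point 5. Level 3 adds existence point 0 and termination point 4.
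- The family $F$ of the twelve intervals in the last column below.

| Level | Existence points: all integers in | Termination points | Newly inferred |
|---|---|---|---|
| 1 | $[0,1],[3,8],[13,16],[19,22]$ | none | $[0,1],[3,8],[13,16],[19,22]$ |
| 2 | $[10,17]$ | none | $[10,17]$ |
| 3 | $[10,22]$ | $14,20$ | $[10,14],[15,20],[21,22]$ |
| 4 | $[0,22]$ | $4,6,11$ | $[0,4],[5,6],[7,11],[12,14]$ |

Take one non-persistent predicate $A$ with window $N$. Its existence and termination rules copy points from observation predicates, one predicate for each sort of point and each level. For each $\varphi\in\Phi$, add the rule
$$\mathsf{Hit}([s_1,e_1],1)\leftarrow\mathsf{Con}_\varphi(x_1,\dots,x_k)\wedge\bigwedge_iA(x_i,[s_i,e_i],\ell_i)\wedge\varphi .$$
Translate the network to nonnegative times and multiply all times by $N$. Store its points as observations and its constraints as $\mathsf{Con}_\varphi$ facts. The dataset is proper, and $\mathsf{Hit}$ is certain iff the network has no solution. If only chains occur, we need three levels and no termination rules.

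In our reductions, $N$ depends only on $\Phi$ and all times are polynomially bounded. It thus suffices to prove hardness of network unsolvability.

**Wires.** Let $\mathsf k$ be a kind. A member of a list is a *$\mathsf k$-source* if its endpoint of kind $\mathsf k$ is strictly later than that of every other member. It is a *$\mathsf k$-target* if this endpoint is strictly earlier than that of every other member. In a shifted pair, the late member is a source and the early member is a target, for both kinds.

Let $I$ be a source in the list of $x$ and $J$ a target in the list of $y$. A *wire* from $I$ to $J$ is a set of constraints and fresh variables whose only effect on $x,y$ is to exclude the combination $x=I$, $y=J$. The wire is *forward* if the list of $x$ lies strictly before the list of $y$, and *backward* if it lies strictly after. Saying that such wires exist means that they exist for all lists so placed.

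**Lemma 4.** *Comparisons in $\Phi$ provide the following wires.*

1. *Type $\mathsf{ee}$, or types $\mathsf{se}$ and $\mathsf{es}$ together: forward wires from $\mathsf e$-sources to $\mathsf e$-targets, using only chains.*
2. *Type $\mathsf{ss}$: forward wires from $\mathsf s$-sources to $\mathsf s$-targets, using only chains.*
3. *Type $\mathsf{se}$: forward wires from $\mathsf e$-sources to $\mathsf s$-targets.*
4. *Type $\mathsf{es}$: backward wires from $\mathsf s$-sources to $\mathsf e$-targets.*

*Proof.* Take a comparison of $\varphi$ from $i$ to $j$, and a model $c$. Suppose the endpoints of two intervals $K,K'$ are ordered like those of $c_i,c_j$. Then $(K,K')$ extends to a model. Place the variables owning $K$ and $K'$ at positions $i$ and $j$, and fill the other positions with singleton lists taken from this model. We call the resulting constraint the *link* $(K,K')$. It excludes $(K,K')$, and it permits every pair that violates a comparison between $i$ and $j$ entailed by $\varphi$.

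We choose the models as follows. For $\mathsf{es}$, take any model. For $\mathsf{se}$, use Lemma 2(2). For $\mathsf{ee}$, take a model with $s_j<s_i$ if there is one. Otherwise $\varphi$ entails $s_i\le s_j$, and Lemma 2(1) gives a model with $s_i\le s_j<e_i\le e_j$.

Let $p$ and $q$ be the relevant endpoints of $I$ and $J$, and let $s_I,s_J$ be their starts. Let $0<\delta<1/2$ be less than a quarter of the least positive distance between endpoints of the two lists. Let $[a,b]$ contain both lists with a margin of 1. Put $\varepsilon=0$ if the two sides of the comparison are equal in the chosen model, and $\varepsilon=\delta$ otherwise. Define $\varepsilon'$ likewise for $s_i\le s_j$ in the second row below, and for the $\mathsf{es}$ comparison in the third.

| Case | Fresh lists $\{Z_0,Z_1\}$ and, in row 2, $\{Z_2,Z_3\}$ | Links |
|---|---|---|
| $\mathsf{ee}$, model with $s_j<s_i$ | $Z_0=[p-2\delta,\,p-\varepsilon]$, $Z_1=[p-3\delta,\,q+\varepsilon]$ | $(Z_0,I)$, $(J,Z_1)$ |
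| $\mathsf{ee}$, $s_i\le s_j$ entailed | $Z_0=[s_I-\varepsilon',\,p-\varepsilon]$, $Z_1=[a,b]$, $Z_2=[a-\varepsilon',\,b-\varepsilon]$, $Z_3=[s_J+\varepsilon',\,q+\varepsilon]$ | $(Z_0,I)$, $(Z_2,Z_1)$, $(J,Z_3)$ |
| $\mathsf{se}$ and $\mathsf{es}$ | $Z_0=[p-\varepsilon,\,q+3\delta]$, $Z_1=[q+\varepsilon',\,q+2\delta]$ | $(Z_0,I)$ by $\mathsf{se}$, $(J,Z_1)$ by $\mathsf{es}$ |
| $\mathsf{se}$ | $Z_0=[p-\varepsilon,\,q-\delta]$, $Z_1=[p+\delta,\,q+\varepsilon]$ | $(Z_0,I)$, $(J,Z_1)$ |
| $\mathsf{es}$ | $Z_0=[q-\delta,\,p-\varepsilon]$, $Z_1=[q+\varepsilon,\,p+\delta]$ | $(Z_0,I)$, $(J,Z_1)$ |

The fresh lists are chains in the first three rows and shifted pairs in the last two. Each displayed pair has the endpoint order of the chosen model. Every other pair of values of the same two variables strictly violates the comparison used or, in row 2, the entailed comparison $s_i\le s_j$. So each link excludes exactly its displayed pair.

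Thus $x=I$ forces $Z_1$, which rules out $y=J$, through $Z_3$ in row 2. If $x\ne I$, choose the fresh values of even index. If $y\ne J$, choose those of odd index. This proves (1), (3) and (4).

Reversing time exchanges $\mathsf{ss}$ with $\mathsf{ee}$, sources with targets, and the order of the two lists. Hence (2) follows from the first two rows. ∎

**Gates.** A *gate of shape $(m,n)$* is a network in which $m+n$ list members are marked, $m$ as sources and $n$ as targets, such that:

- every solution uses at least one marked member;
- each marked member is the only marked member used by some solution.

Its *size* is $m+n$. A singleton list gives gates of shapes $(1,0)$ and $(0,1)$, of any kind.

Call a finite set of gates *wired* if there is one direction such that each of their sources can be wired to each of their targets, once the target's gate is translated far enough in that direction. The wires must be those of Lemma 4, or compositions of boundedly many of them.

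**Lemma 5.** *Given a wired set of gates that includes the two singleton gates, network unsolvability is:*

1. *NL-hard if the set has a gate of shape $(1,1)$;*
2. *PTime-hard if it has a gate of shape at least $(1,2)$ or at least $(2,1)$;*
3. *coNP-hard if it has a gate of shape at least $(2,0)$, one of shape at least $(0,2)$, and one of size at least 3.*

*Proof.* A clause has shape $(m,n)$ if it has $m$ positive and $n$ negative literals. Call a sequence of clauses *ordered* if, for each variable, every clause containing it positively precedes every clause containing it negatively.

Suppose we have an ordered formula whose clause shapes are shapes of gates. Place one gate per clause, evenly spaced along the wiring direction. Sources represent positive literals and targets represent negative ones. Wire every pair of complementary occurrences. The network has a solution iff we can choose one literal per clause with no two complementary, that is, iff the formula is satisfiable.

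The gates come from a fixed finite set and each wire has bounded size. So $\delta$ and the grid can be fixed, times are polynomially bounded, and the construction takes logarithmic space.

Smaller shapes are also available. We can pad a clause with a fresh literal $z$ and append the unit clause $\neg z$, or pad it with $\neg z$ and prepend $z$. Moreover, negating all literals and reversing the sequence preserves both orderedness and satisfiability. So we need only treat shapes up to exchanging $m$ and $n$.

(1) Reduce from reachability from $a_0$ to $a_1$ in a topologically sorted acyclic graph. List the clause $a_0$, then $\neg a\vee b$ for all arcs $(a,b)$ sorted by $a$, and finally $\neg a_1$.

(2) Reduce from the monotone circuit value problem. List the true inputs as unit clauses. Then, in topological order, list $\neg a\vee\neg b\vee c$ for each node $c=a\wedge b$, and $\neg a\vee c$ and $\neg b\vee c$ for each node $c=a\vee b$. End with the negated output.

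(3) Reduce from unsatisfiability of 3CNFs, with one variable for each literal occurrence. For each clause, list $o_1\vee o_2\vee o_3$ if shape $(3,0)$ is available. If $(2,1)$ is available, list instead $o_1\vee z$ and $\neg z\vee o_2\vee o_3$, with $z$ fresh. End with $\neg o\vee\neg o'$ for all complementary occurrences $o,o'$. ∎

### A.4 Lower Bounds in Theorem 1

If all comparisons have type $\mathsf{se}$, then $g$ is always zero. If all have type $\mathsf{es}$, then $h$ is always zero. Outside Case 1, therefore, $\Phi$ contains type $\mathsf{ee}$, type $\mathsf{ss}$, or both $\mathsf{se}$ and $\mathsf{es}$. By Lemma 4(1–2), for some kind $\mathsf k$ there are forward wires from $\mathsf k$-sources to $\mathsf k$-targets that use only chains.

Two nested intervals that differ at both ends form a gate of shape $(1,1)$.

For each $\varphi\in\Phi$, take a model $c$ with $|H(c)|=h(\varphi)$. Create the constraint $\varphi(x_1,\dots,x_k)$, where the list of $x_i$ contains:

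- the unmarked interval $c_i$;
- if $i\in G(\varphi)$, a marked larger interval whose substitution for $c_i$ falsifies $\varphi$;
- if $i\in H(c)$, a marked smaller interval whose substitution for $c_i$ falsifies $\varphi$.

Growing the larger interval further, or shrinking the smaller one further, preserves the violation. So we may assume that they differ from $c_i$ at both ends.

The tuple $c$ is excluded and every single substitution is a solution, so this network is a gate. Its shape is $(g(\varphi),h(\varphi))$ if $\mathsf k=\mathsf e$, and $(h(\varphi),g(\varphi))$ if $\mathsf k=\mathsf s$. The conditions of Theorem 1 are symmetric in the two coordinates. Lemma 5 now gives all three lower bounds, using only chains. ∎

*Proof of Corollary 1.* All comparisons have type $\mathsf{se}$ iff $g$ is zero throughout $\Phi$. In that case the leaves decide certainty by Section A.2, and they form the preferred repair by Proposition 1.

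Otherwise, take a template $\varphi$, a position $i\in G(\varphi)$ and a model $c$. Use the singleton lists of $c$, and add a falsifying enlargement of $c_i$ to list $i$. Then $\mathsf{Hit}$ occurs in the preferred timeline but not in the other consistent timeline. ∎

### A.5 Proof of Theorem 2

Membership in coNP follows by guessing a repair without a match.

**Star-shaped sets.** Let $\Phi$ be an in-star set whose left sides have kind $\mathsf k$. The out-star case is symmetric. Call the position that holds the right sides of a template its *centre*, choosing any position if there are no comparisons.

Write $[s,e]\prec[s',e']$ if $e\le s'$, $s<s'$ and $e<e'$. This is a strict partial order, and two distinct intervals are comparable iff they do not conflict. The maximal conflict-free sets for a key are thus the paths from minimal to maximal elements in its Hasse diagram.

For a repair $\mathcal R$, let $m_{\mathcal R}(\kappa)$ be the $\mathsf k$-endpoint of the first interval of key $\kappa$ in $\mathcal R$. Consider a rule, instantiated with keys $\kappa_1,\dots,\kappa_k$ that have facts, so that $\beta$ holds and the head is $M(\mathbf d)$. It has a match in $\mathcal R$ iff some fact of $\mathcal R$ with the centre key satisfies the comparisons after the left sides from each position $i$ are replaced by $m_{\mathcal R}(\kappa_i)$.

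The algorithm maintains a set of banned facts, initially empty, and repeats two steps.

1. For each key $\kappa$ that has facts, consider its maximal conflict-free sets that contain no banned fact. If there is none, answer "certain". Otherwise, find one whose first interval has the largest $\mathsf k$-endpoint, and call this endpoint $m(\kappa)$. This is a reachability computation in the Hasse diagram.
2. For each instantiated rule, ban every fact of the centre key that satisfies the comparisons with left sides $m(\kappa_i)$. If no new fact is banned, answer "not certain".

There are polynomially many rounds. By induction, a repair $\mathcal R$ without a match contains no banned fact. Indeed, if this holds before a round, then $m_{\mathcal R}\le m$, so a newly banned fact in $\mathcal R$ would give a match. Hence the answer "certain" is correct.

If no new fact is banned, the sets found in Step 1 form a repair $\mathcal R$ with $m_{\mathcal R}=m$ and no banned fact. This repair has no match.

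**All other sets.** Suppose $\Phi$ is not star-shaped. Let $U$ and $V$ be the sets of kinds of the left sides and of the right sides in $\Phi$. We use gates whose sources have kinds in $V$ and whose targets have kinds in $U$.

Any finite set of such gates is wired. If $\mathsf{es}$ is the only type, this is Lemma 4(4). Otherwise, some type gives forward wires. By Lemma 4, we can wire the given source to the early member of a shifted pair $z$ placed next to it, on the appropriate side. We can likewise wire the late member of a shifted pair $z'$, placed next to the target, to that target. Finally, add a forward wire from the late member of $z$ to the early member of $z'$. Together, these three wires form the required wire.

By Lemma 5(3), it remains to find gates. Shapes $(1,2)$ and $(2,1)$ together suffice. A gate made of chains and overlapping pairs can be scaled down, so we may ignore the bound $b'\le b+1$ in such gates. We take the first applicable case below.

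*Case A: some $\Gamma_\varphi$ has a cycle.* All endpoints on the cycle are equal in every model, and each is both a left and a right side. Their positions, of which there are at least two, belong to $G(\varphi)$ and to every $H(c)$. So $\Phi$ reaches $(2,2)$, and Theorem 1 already gives coNP-hardness.

*Case B: $|U|=|V|=2$.* In the triple, $[1,5]$ is an $\mathsf e$-source and $[0,4]$ is an $\mathsf s$-target. The interval $[2,3]$ is both an $\mathsf s$-source and an $\mathsf e$-target. Marking all three members gives gates of shapes $(2,1)$ and $(1,2)$.

*Case C: the arcs of some $P_\varphi$ form exactly a 2-cycle.* Since $\Gamma_\varphi$ is acyclic, $\varphi$ has no $\mathsf{es}$ comparison, and neither $\mathsf{ss}$ nor $\mathsf{ee}$ occurs in both directions. Since Case B fails, $\mathsf{ss}$ and $\mathsf{ee}$ do not both occur. As $\varphi$ is reduced, it is one of
$$s_2\lhd e_1\lhd e_2,\qquad s_1\lhd s_2\lhd e_1,\qquad s_1\lhd e_2\wedge s_2\lhd e_1,$$
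up to renaming and unused positions. Each occurrence of $\lhd$ may be strict or weak.

For the first template, give $x_1$ the chain $\{[0,1],[0,4],[0,7]\}$, and mark $[0,1]$ and $[0,7]$. Give $x_2$ the unmarked member $[2,6]$ and one marked member, either $[5,7]$ or $[1,3]$. With the constraint $\varphi(x_1,x_2)$, the two choices give gates of shapes $(2,1)$ and $(1,2)$. All marks have kind $\mathsf e\in U\cap V$. The second template is handled by reversing time.

The third template expresses intersection for intervals with distinct endpoints. Take a variable $x$ with family $F$. Constrain it against the three singleton lists $\{[2,2.5]\}$, $\{[9,9.5]\}$ and $\{[18,18.5]\}$. This excludes exactly the intervals $[0,4]$, $[7,11]$ and $[15,20]$. A remaining value of $x$ consists of $[0,1]$ and one member of each of
$$\{[3,8],[5,6]\},\qquad\{[10,17],[10,14],[12,14],[13,16]\},\qquad\{[19,22],[21,22]\}.$$
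By maximality, it must also conflict with $[7,11]$ and with $[15,20]$.

Call $[3,8]$, $[10,17]$ and $[19,22]$ *long*. Every remaining value contains a long interval. Otherwise it would need $[10,14]$ to conflict with $[7,11]$, and $[13,16]$ to conflict with $[15,20]$, and it cannot contain both. Moreover, each long interval can be the only one, as shown by adding $[0,1]$ to each of
$$\{[3,8],[13,16],[21,22]\},\quad\{[5,6],[10,17],[21,22]\},\quad\{[5,6],[10,14],[19,22]\}.$$

We read off the choice with shifted pairs, each constrained against $x$.

- For $t\in\{8,17\}$, use $\{[t-0.1,\,t+0.3],\ [t+0.1,\,t+0.4]\}$ and mark its late member as a source.
- For $t\in\{3,19\}$, use $\{[t-0.4,\,t-0.1],\ [t-0.3,\,t+0.1]\}$ and mark its early member as a target.

Among the intervals of $F$ that are not excluded, the marked member intersects none. The unmarked member intersects only the long interval with endpoint $t$. Using the pairs at $8,17,19$ therefore gives a gate of shape $(2,1)$. Using those at $3,17,19$ gives a gate of shape $(1,2)$.

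*Case D: none of the above.* Take two arcs of some $P_\varphi$ that do not form a 2-cycle, and the model $c$ of Lemma 2(3). We claim that for each of these arcs $i\to j$, some interval overlapping $c_j$ from the left falsifies $\varphi$ when substituted for $c_j$.

If $s_j$ is not free, move it before the left side of a comparison $u\lhd s_j$, and move $e_j$ slightly to the left. If $s_j$ is free, the arc comes from a comparison $u\lhd e_j$. We have $s_j<u$, because $s_j$ precedes both endpoints of position $i$ in $c$. Move $e_j$ into $(s_j,u)$ and move $s_j$ slightly to the left. This proves the claim. Symmetrically, some interval overlapping $c_i$ from the right falsifies $\varphi$ when substituted for $c_i$.

Now choose some of the positions on the two arcs. Give each of them a pair consisting of its interval in $c$ and one marked substitute. Give all other positions their singleton lists from $c$. With the constraint $\varphi$, this is a gate, in which heads contribute targets and tails contribute sources.

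We obtain a gate of shape $(0,2)$ as follows.

- If $|U|=2$, take two nested intervals that differ at both ends. The larger is an $\mathsf s$-target and the smaller is an $\mathsf e$-target.
- If $|U|=1$, then some $P_\varphi$ has two arcs with different heads, since $\Phi$ is not an in-star set. If these arcs form a 2-cycle, there is a third arc, because Case C fails. It can replace one of the two so that the heads remain different and the arcs no longer form a 2-cycle. The two heads give the gate.

Symmetrically, since $\Phi$ is not an out-star set, there is a gate of shape $(2,0)$.

As Case B fails, $|U|=1$ or $|V|=1$. So at least one of these two constructions used two distinct arcs that do not form a 2-cycle. Such arcs cover at least three positions, which gives a gate of size 3. Lemma 5(3) completes the proof. ∎

### A.6 Proof of Proposition 2

The lower bounds are unaffected. For the upper bounds, widen each inferred interval $[s,e]$ to $[s-\frac13,e+\frac13]$. Endpoints are integers, so widening preserves inclusion, all comparisons between endpoints of the same kind, and all comparisons of the forms $s_i\le e_j$ and $e_i<s_j$.

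Lemma 1 and the description of repairs by forests did not use properness. The argument of Section A.2 therefore goes through, with $H^*(c)$ computed from the widened intervals and Lemma 3 applied to them. The upper bounds of Section A.5 did not use properness either. ∎
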